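# Moving Averages as Delays: A Short Convergence Proof for Federated KL-Regularized Group DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated group distributionally robust optimization (Group DRO) trains one model for clients whose data differ and cannot be pooled. Hamada, Hatano and Takano proved an inverse-square-root stationarity rate for two policy-gradient algorithms in this setting. One uses exact weights, and the other uses three nested exponential moving averages (EMAs). We give a short, self-contained proof of both results. We view each EMA as an average of delayed copies of its input and bound this operation once, in a time-averaged mean-square norm. The EMA rate then follows from the triangle inequality and one descent inequality, with no error recursion or Lyapunov function. We recover the original finite-time bounds over their full parameter range, with equal or smaller constants.

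## 1 Introduction

KL-regularized Group DRO replaces the worst client's loss by a smooth surrogate whose gradient weights the clients by a softmax of their losses. Hamada et al. [2026], hereafter HHT, minimize this surrogate for routing policies trained with REINFORCE. They prove an $\mathcal O(T^{-1/2})$ bound on the average expected squared gradient over $T$ rounds. The bound holds for an idealized algorithm (their Theorem 1) and for an EMA algorithm (their Theorem 2 and Corollary A.1).

Most of the work concerns the EMA algorithm. **Challenge 1: The estimators are nested and their targets move.** The loss average feeds the normalizer, both feed the direction average, and the direction moves all three targets. **Challenge 2: Weights and gradients share a minibatch.** Their product is biased, and the gradient noise is only assumed to have two moments.

HHT derive a recursion for the squared error of each average. To remove cross terms, they estimate the conditional mean and variance of the entire weighted gradient. They then sum the recursions, substitute them into one another, and solve a coupled system for the tracking error and the gradient norm.

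We work with whole sequences instead. An EMA with coefficient $\beta$ is an average of delays with mean at most $1/\beta$. Apart from a start-up term, it does not enlarge any input error, and it shrinks martingale noise by $\sqrt\beta$. It also lags its target by at most $1/\beta$ steps. These bounds hold for unsquared norms, so they add under nesting. The first needs no conditional moments, so the weight error can pass through unchanged, however it is correlated with the noise.

Our contributions are the following.

1. **A recursion-free proof of the EMA rate** (Theorem 3, Corollary 1). One averaging lemma replaces the three recursions, and one cancellation replaces the coupled system. The step-size condition involves $e^{2B_L/\lambda}$ where HHT's involves $e^{4B_L/\lambda}$.
2. **The remaining guarantees from the same descent inequality** (Theorems 1, 2). The idealized rate takes two short paragraphs and needs no gradient-dispersion assumption. We also verify HHT's explicit bias sequence. No lemma of HHT is assumed.

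## 2 Related work

**Compositional optimization and federated DRO.** Squared-error recursions for moving averages are standard since Wang et al. [2017]. Ghadimi et al. [2020] combine them in a Lyapunov function. Wang and Yang [2022] avoid Challenge 2 by using the previous round's inner estimate. Jiang et al. [2026] treat many levels using large batches or linearized corrections. The three-EMA design is due to Guo and Yang [2024], who assume Lipschitz sample losses. All these analyses couple one-step recursions, and none covers HHT's algorithm under HHT's assumptions.

**Momentum as delay.** Mitliagkas et al. [2016] relate geometric staleness to momentum. For a single EMA, Liu et al. [2020, Lemmas 1–2] bound the noise and the lag, and then build a Lyapunov function. Parts (b) and (c) of our Lemma A.2 are time-averaged forms of their estimates. Cutkosky and Mehta [2020] and Chayti and Fakhouri [2026] unroll an EMA and take norms, for methods whose step lengths are bounded in advance. Olshevsky and Gharesifard [2022] close a feedback loop between time-averaged errors by a small-gain argument.

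**Other ingredients.** Keeping the negative squared step in the descent inequality is a known device [Li et al., 2021]. The local-drift estimate is the usual one for local SGD [Stich, 2019, Yu et al., 2019]. HHT already observe that the covariance between weight and gradient is $\mathcal O(\beta)$. Our contribution is to combine these elementary facts so that the nested analysis needs no recursions.

## 3 Problem formulation

### 3.1 Client losses

Client $g\in\{1,\dots,G\}$ has expected cost $L_g(\theta)$, where $\theta\in\mathbb R^D$ parameterizes a policy. Like HHT, we assume that the policy's support does not depend on $\theta$ and that differentiation commutes with expectation. The REINFORCE estimator is then unbiased for $\nabla L_g$ [Williams, 1992].

**Assumption 1** (Bounded cost). Sampled costs lie in $[-B_L,B_L]$ almost surely, for every $g$ and $\theta$.

**Assumption 2** (Smoothness). Each $\nabla L_g$ is $M_L$-Lipschitz.

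### 3.2 KL-regularized group DRO

Fix $\lambda>0$ and a positive probability vector $p$. Define

$$Z=\sum_g p_ge^{L_g/\lambda},\qquad \phi=\lambda\log Z,\qquad \xi_g=\frac{p_ge^{L_g/\lambda}}{Z},\qquad \psi_g=\xi_g\nabla L_g .$$

The objective is $\phi$, and $\nabla\phi=\sum_g\psi_g$. The initial model $\theta_0$ is deterministic, and $\Phi_0=\phi(\theta_0)-\inf\phi<\infty$.

## 4 Algorithm

**Idealized algorithm** (HHT, Algorithm 2). In round $t$, each client in a set $S_t$ starts from $\theta_{g,0}=\theta_t$ and takes $K$ steps $\theta_{g,k}=\theta_{g,k-1}-\eta \hat d_{g,k}$. Here $\hat d_{g,k}$ is $\xi_g(\theta_{g,k-1})$ times a fresh REINFORCE estimate at $\theta_{g,k-1}$. The next model $\theta_{t+1}$ is the average of the $\theta_{g,K}$ over $S_t$.

**EMA algorithm** (HHT, Algorithm 1). As in HHT's analysis, all clients participate and $K=1$. Client $g$ obtains a mean cost $\ell_{g,t}$ and a gradient estimate $h_{g,t}$ from one minibatch at $\theta_t$. Writing $d_t$ for the sum of the clients' direction states, the updates are

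$$
\begin{aligned}
u_{g,t}&=(1-\beta_u)u_{g,t-1}+\beta_u\ell_{g,t}, & W_t&=\textstyle\sum_gp_ge^{u_{g,t}/\lambda},\\
v_{t+1}&=(1-\beta_v)v_t+\beta_vW_t, & q_{g,t}&=p_ge^{u_{g,t}/\lambda}/v_t,\\
d_t&=(1-\beta_d)d_{t-1}+\beta_dY_t, & Y_t&=\textstyle\sum_gq_{g,t}h_{g,t},
\end{aligned}\tag{1}
$$

and $\theta_{t+1}=\theta_t-(\eta/G)d_t$. The algorithm starts from loss estimates $u_{g,-1}$, with $v_0=W_{-1}$ and $d_{-1}=0$.

## 5 Convergence analysis

Let $\mathcal F_t$ be the history before round $t$, including the initial states. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\nabla_t=\nabla\phi(\theta_t)$. For a random sequence $x$ and an integer $T\ge1$, set

$$\|x\|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|x_t\|^2 .$$

We bound $\|\nabla\|_T^2$, and hence also $\min_{0\le t<T}\mathbb E\|\nabla_t\|^2$. The proofs are in Appendix A.

### 5.1 Smoothness of the surrogate

**Assumption 3** (Bounded gradients). $\|\nabla L_g\|\le H$ everywhere, for every $g$.

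**Proposition 1.** Under Assumptions 2 and 3, $\nabla\phi$ and every $\psi_g$ are Lipschitz with constant $M=M_L+GH^2/(2\lambda)$.

### 5.2 The idealized algorithm

**Assumption 4** (Local sampling; implied by HHT's Assumptions 5–6). The set $S_t$ is a uniform $m$-subset, independent of $\mathcal F_t$. Given $\mathcal F_t$ and $S_t$, the clients sample independently. Given also client $g$'s earlier local steps, $\hat d_{g,k}$ has mean $\psi_g(\theta_{g,k-1})$ and variance at most $\sigma^2$.

Put $\nu^2=H^2+\sigma^2$ and $C=\sigma^2/m+2H^2$.

**Theorem 1** (Idealized rate). Under Assumptions 2–4, for every $\eta>0$,

$$\|\nabla\|_T^2\le\frac{2G\Phi_0}{K\eta T}+\frac14G^2M^2\nu^2\eta^2(K-1)^2+MGK\eta C. \tag{2}$$

For $\Phi_0>0$ and $\eta=\sqrt{2\Phi_0/(MK^2TC)}$, the right side is $2G\sqrt{2M\Phi_0C/T}+\mathcal O(1/T)$.

This gives HHT's Theorem 1 and their Eq. (41), with the drift term halved.

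### 5.3 The EMA algorithm

**Assumption 5** (EMA inputs; HHT's Assumption 7 and Appendix A.13.1). Given $\mathcal F_t$, the inputs $\ell_{g,t}$ and $h_{g,t}$ have means $L_g(\theta_t)$ and $\nabla L_g(\theta_t)$, and variances at most $\sigma_\ell^2$ and $\sigma^2$. Initially, $|u_{g,-1}|\le B_L$ and $\mathbb E|u_{g,-1}-L_g(\theta_0)|^2\le\sigma_\ell^2$.

No independence is assumed between the two inputs or between clients. Put $R=e^{B_L/\lambda}$ and, again, $\nu^2=H^2+\sigma^2$.

**Theorem 2** (Finite-time descent). Under Assumptions 1–3 and 5, let $\eta>0$ and $\beta_u,\beta_v,\beta_d\in(0,1]$. If $\mathbb E\|\mathbb E_td_t-\nabla_t\|^2\le G^2Q_t$ for all $t$, then

$$\|\nabla\|_T^2\le\frac{2G\Phi_0}{\eta T}+\frac{G^2}T\sum_{t=0}^{T-1}Q_t+\frac{M\eta R^4\nu^2}{G}. \tag{3}$$

HHT's explicit sequence $Q_t$, recalled in Appendix A.6, satisfies this hypothesis.

This is HHT's Theorem 2. The rate comes from the next theorem, whose proof does not use Theorem 2.

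**Theorem 3** (EMA rate). Under Assumptions 1–3 and 5, let $\eta>0$ and $0<\beta=\beta_u=\beta_d\le\beta_v\le1$. Define

$$\rho=\frac{\eta}{G\beta}\Big(M+\frac{4R^2H^2}\lambda\Big),\qquad \mu=\frac1{\beta T},$$

$$\varepsilon=\frac{R^2H\sigma_\ell}{\lambda}\sqrt{6(\beta+\mu)}+\frac{\beta R^2\sigma\sigma_\ell}{\lambda}+\sqrt{\beta R^4\sigma^2+\mu H^2}.$$

If $\rho\le1/2$, then

$$\|\nabla\|_T^2\le\frac{2G\Phi_0}{\eta T}+\frac{\varepsilon^2}{1-2\rho^2}. \tag{4}$$

For $\eta=\eta_0/\sqrt T$ and $\beta=\beta_0/\sqrt T$, the number $\rho$ does not depend on $T$, and the bound is $\mathcal O(T^{-1/2})$.

**Corollary 1** (HHT's constants). Under Assumptions 1–3 and 5, let all three EMA coefficients equal $\beta\in(0,1]$. Let $c_0,c_1,c_2$ be HHT's constants, recalled in Appendix A.5. If $\kappa=c_2(\eta/\beta)^2<1/2$, then

$$\|\nabla\|_T^2\le\frac{2G\Phi_0}{\eta T}+\frac{G^2}{1-\kappa}\Big(\frac{c_0}{\beta T}+c_1\beta\Big).$$

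This implies HHT's Corollary A.1. Their Eq. (63) multiplies both terms by $(1-\kappa)/(1-2\kappa)\ge1$ and adds a third nonnegative term.

## 6 Conclusion

The convergence of the EMA algorithm rests on one comparison. The total lag of its three averages is a fraction of the size of the update direction, and the descent inequality contains a negative term that absorbs it. A norm on sequences makes this comparison directly.

**Limitations.** We keep HHT's scope. The EMA results require full participation and one local step, and their constants are exponential in $B_L/\lambda$. Implementation features such as clipping and divisive logits are not covered.

## A Proofs

### A.1 Smoothness

*Proof of Proposition 1.* We have $\nabla\xi_g=\xi_g(\nabla L_g-\nabla\phi)/\lambda$. Under the weights $\xi_g$, the vectors $\nabla L_g$ have mean $\nabla\phi$ and variance at most $H^2$. Hence $\sum_g\|\nabla\xi_g\|\le H/\lambda$. This sum vanishes if $G=1$, so it is always at most $GH/(2\lambda)$. Integrating along a segment gives

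$$\sum_g\|\psi_g(\theta)-\psi_g(\theta')\|\le H\sum_g|\xi_g(\theta)-\xi_g(\theta')|+M_L\|\theta-\theta'\|\le M\|\theta-\theta'\|.\qquad\square$$

### A.2 Descent

**Lemma A.1.** Suppose $\theta_{t+1}=\theta_t-\gamma d_t$, with $\gamma>0$ and $\|d\|_T<\infty$. Put $\bar d_t=\mathbb E_td_t$. For both $y=d$ and $y=\bar d$,

$$\|\nabla\|_T^2+\|y\|_T^2\le\frac{2\Phi_0}{\gamma T}+\|y-\nabla\|_T^2+M\gamma\|d\|_T^2 .$$

*Proof.* Smoothness gives $\phi(\theta_{t+1})\le\phi(\theta_t)-\gamma\langle\nabla_t,d_t\rangle+\frac12M\gamma^2\|d_t\|^2$. Sum over $0\le t<T$, take expectations, and use

$$2\mathbb E\langle\nabla_t,d_t\rangle=2\mathbb E\langle\nabla_t,y_t\rangle=\mathbb E\big[\|\nabla_t\|^2+\|y_t\|^2-\|y_t-\nabla_t\|^2\big].\qquad\square$$

### A.3 The Idealized Algorithm

*Proof of Theorem 1.* The update has the form of Lemma A.1, with

$$\gamma=\frac{K\eta}G,\qquad d_t=\frac Gm\sum_{g\in S_t}X_g,\qquad X_g=\frac1K\sum_{k=1}^K\hat d_{g,k}.$$

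Condition on $\mathcal F_t$ and $S_t$. Each $\hat d_{g,k}$ has mean of norm at most $H$ and second moment at most $\nu^2$. The same holds for the independent vectors $X_g$. Therefore $\|d\|_T^2\le G^2(H^2+\nu^2/m)\le G^2C$.

Under the same conditioning, the expected distance from $\theta_{g,k-1}$ to $\theta_t$ is at most $(k-1)\eta\nu$. By Proposition 1, the mean of $X_g$ is thus within $M\eta\nu(K-1)/2$ of $\psi_g(\theta_t)$. Each client is selected with probability $m/G$, so averaging over $S_t$ gives $\|\bar d_t-\nabla_t\|\le GM\eta\nu(K-1)/2$. Lemma A.1 with $y=\bar d$ yields (2). $\square$

### A.4 The EMA Algorithm

#### A.4.1 Setup

From now on, $\gamma=\eta/G$. Every $u_{g,t}$ lies in $[-B_L,B_L]$, where $x\mapsto e^{x/\lambda}$ is $R/\lambda$-Lipschitz. Consequently

$$v_t\ge1/R,\qquad 0<q_{g,t}\le p_gR^2,\qquad \|d_t\|_{L^2}\le\max_{0\le s\le t}\|Y_s\|_{L^2}\le R^2\nu. \tag{5}$$

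Moreover, $Z$ is $RH/\lambda$-Lipschitz, and

$$|W_t-Z(\theta_t)|\le\delta_t:=\frac R\lambda\sum_gp_g|u_{g,t}-L_g(\theta_t)|.$$

Split the error of the input as $Y_t-\nabla_t=e_t+\zeta_t$, where

$$e_t=\sum_g\big(q_{g,t}-\xi_g(\theta_t)\big)\nabla L_g(\theta_t),\qquad \zeta_t=\sum_gq_{g,t}\big(h_{g,t}-\nabla L_g(\theta_t)\big).$$

The identity $v(q_g-\xi_g)=p_g(e^{u_g/\lambda}-e^{L_g/\lambda})+\xi_g(Z-v)$ and (5) give

$$\|e_t\|\le HR\big(\delta_t+|v_t-Z(\theta_t)|\big),\qquad \|\zeta_t\|_{L^2}\le R^2\sigma. \tag{6}$$

#### A.4.2 Averages of Delays

For $t<0$, set $\theta_t=\theta_0$, $d_t=Y_t=0$, $\ell_{g,t}=u_{g,t}=u_{g,-1}$ and $W_t=W_{-1}$. All sequences below are square-integrable and constant on negative times. Call $x$ *noise* if $x_t$ is $\mathcal F_{t+1}$-measurable for $t\ge-1$ and $\mathbb E_tx_t=0$ for $t\ge0$. Put

$$\Delta=\gamma\|d\|_T/\beta .$$

**Lemma A.2.** Let $(w_j)_{j\ge0}$ be a probability vector with $\sum_jjw_j\le1/\beta$, and let $(Ax)_t=\sum_jw_jx_{t-j}$.

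- **(a)** For every $x$, $\|Ax\|_T^2\le\|x\|_T^2+\mu\,\mathbb E\|x_{-1}\|^2$.
- **(b)** If $x$ is noise and all $w_j\le\beta$, then $\|Ax\|_T^2\le\beta\|x\|_T^2+\mu\,\mathbb E\|x_{-1}\|^2$.
- **(c)** If $f$ is $\Lambda$-Lipschitz, then $\|(A-I)f(\theta)\|_T\le\Lambda\Delta$.

*Proof.* Let $\pi_t=\sum_{j>t}w_j$, so that $\sum_{t\ge0}\pi_t\le1/\beta$. Since $(Ax)_t=\sum_{j\le t}w_jx_{t-j}+\pi_tx_{-1}$, convexity gives

$$\mathbb E\|(Ax)_t\|^2\le\sum_{j\le t}w_j\mathbb E\|x_{t-j}\|^2+\pi_t\mathbb E\|x_{-1}\|^2 .$$

For noise the summands are orthogonal, so the coefficients improve to $w_j^2\le\beta w_j$ and $\pi_t^2\le\pi_t$. Averaging over $t$ proves (a) and (b).

The sequence $(\theta_{t-j}-\theta_t)_t$ is a sum of $j$ delayed copies of $\gamma d$. Since $d$ vanishes at negative times, its norm is at most $j\gamma\|d\|_T$. Multiplying by $\Lambda w_j$ and summing proves (c). $\square$

Let $A$ have weights $\beta(1-\beta)^j$ for $j\ge0$, and let $A'$ have weights $\beta_v(1-\beta_v)^{j-1}$ for $j\ge1$. Both have mean delay at most $1/\beta$. In the setting of Theorem 3, the updates (1) and their initial conditions become

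$$u_g=A\ell_g,\qquad v=A'W,\qquad d=AY .$$

#### A.4.3 Proof of Theorem 3

**Stage 1: Losses.** Write $u_g-L_g(\theta)=A(\ell_g-L_g(\theta))+(A-I)L_g(\theta)$. By (b) and (c),

$$\|u_g-L_g(\theta)\|_T\le U:=\sigma_\ell\sqrt{\beta+\mu}+H\Delta .$$

Thus $\|\delta\|_T\le RU/\lambda$. Also $\sqrt\mu\,\|\delta_{-1}\|_{L^2}\le\sqrt\mu\,R\sigma_\ell/\lambda\le RU/\lambda$.

**Stage 2: Weights.** Write $v-Z(\theta)=A'(W-Z(\theta))+(A'-I)Z(\theta)$. By (a) and (c), its norm is at most $(R/\lambda)(\sqrt2\,U+H\Delta)$. Since $1+\sqrt2\le\sqrt6$ and $2+\sqrt2\le4$, Eq. (6) gives

$$\|e\|_T\le\frac{R^2H}\lambda\Big(\sigma_\ell\sqrt{6(\beta+\mu)}+4H\Delta\Big). \tag{7}$$

**Stage 3: Direction.** Let $\bar q_{g,t}$ be $q_{g,t}$ with the current cost $\ell_{g,t}$ replaced by $L_g(\theta_t)$. It is $\mathcal F_t$-measurable, and

$$|q_{g,t}-\bar q_{g,t}|\le p_gR^2\beta\,|\ell_{g,t}-L_g(\theta_t)|/\lambda .$$

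Subtracting $\bar q_{g,t}$ from $q_{g,t}$ in the definition of $\zeta_t$ leaves $\mathbb E_t\zeta_t$ unchanged. Cauchy–Schwarz therefore gives

$$\|\mathbb E_t\zeta_t\|\le\beta R^2\sigma\sigma_\ell/\lambda. \tag{8}$$

For $t\ge0$, set $a_t=e_t+\mathbb E_t\zeta_t$ and $n_t=\zeta_t-\mathbb E_t\zeta_t$. For $t<0$, set $a_t=0$ and $n_t=-\nabla_0$. Then $Y=\nabla+a+n$ at all times. The sequence $n$ is noise, with $\|n\|_T\le R^2\sigma$ and $\|n_{-1}\|\le H$.

Apply (a), (b) and (c) to the three terms of $d-\nabla=Aa+An+(A-I)\nabla$. With (7) and (8), this gives

$$\|d-\nabla\|_T\le\|a\|_T+\sqrt{\beta R^4\sigma^2+\mu H^2}+M\Delta\le\rho\|d\|_T+\varepsilon .$$

**Stage 4: Rate.** By Cauchy–Schwarz,

$$(\rho\|d\|_T+\varepsilon)^2\le\tfrac12\|d\|_T^2+\frac{\varepsilon^2}{1-2\rho^2}.$$

Also $M\gamma\le\rho\le\frac12$. Lemma A.1 with $y=d$ now reads

$$\|\nabla\|_T^2+\|d\|_T^2\le\frac{2\Phi_0}{\gamma T}+\frac{\varepsilon^2}{1-2\rho^2}+\|d\|_T^2 .$$

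The term $\|d\|_T^2$ is finite by (5). Cancelling it proves (4). $\square$

Both rates are now proved. The last two subsections match HHT's explicit formulas.

### A.5 Comparison of Constants

*Proof of Corollary 1.* Put $s=H\sigma_\ell/\lambda$. The constants in HHT's Eq. (56) are given by

$$
\begin{aligned}
G^2c_0&=2H^2+(6R^4+18R^8)s^2,\\
G^2c_1&=(6R^4+12R^8)s^2+6R^4\sigma^2\sigma_\ell^2/\lambda^2+2R^4(\sigma+s)^2,\\
G^2c_2&=8M^2+(12R^4+48R^8)H^4/\lambda^2 .
\end{aligned}
$$

Since $R\ge1$, Cauchy–Schwarz gives $\rho^2\le(\frac18+\frac{16}{60})\kappa\le\kappa/2<\frac14$. Apply $(x+y+z)^2\le3x^2+6y^2+2z^2$ to the three terms of $\varepsilon$. Using $\beta\le1$,

$$\varepsilon^2\le18R^4s^2(\beta+\mu)+\frac{6\beta R^4\sigma^2\sigma_\ell^2}{\lambda^2}+2\beta R^4\sigma^2+2\mu H^2\le G^2(c_0\mu+c_1\beta).$$

Substitute both estimates into (4). $\square$

### A.6 The Finite-Time Descent Bound

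*Proof of Theorem 2.* Lemma A.1 with $y=\bar d$, together with (5), gives (3). It remains to check HHT's choice of $Q_t$. Put $\alpha_i=1-\beta_i$ for $i\in\{u,v,d\}$, and $r=\gamma R^2\nu$. Their definition is equivalent to

$$
\begin{aligned}
\epsilon_u^2&=\max\{\sigma_\ell^2,\ \beta_u\sigma_\ell^2+(\alpha_uHr/\beta_u)^2\},\\
V_t&=(R/\lambda)\big[\alpha_v^t\sigma_\ell+(1-\alpha_v^t)(\epsilon_u+Hr/\beta_v)\big],\\
P_0&=\alpha_d^2H^2,\qquad P_t=\alpha_d(P_{t-1}+\beta_d^2\sigma^2)+\alpha_d^2M^2r^2/\beta_d,\\
G\sqrt{Q_t}&=\sqrt{P_t}+\beta_d\sum_{j=0}^t\alpha_d^{t-j}\big(HR^2\epsilon_u/\lambda+HR^3V_j+R^2\sigma\big),
\end{aligned}
$$

where $0^0=1$ and $P_t$ is their $G^2B_t$.

These quantities encode one-step estimates, so we check them by induction, as HHT do. By (5), each model step has $L^2$ norm at most $r$. We also use $\alpha_i^2(x+y)^2\le\alpha_ix^2+\alpha_i^2y^2/\beta_i$, which follows from convexity.

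For $x_t=\|u_{g,t}-L_g(\theta_t)\|_{L^2}$, orthogonality of the fresh noise gives

$$x_t^2\le\alpha_u^2(x_{t-1}+Hr)^2+\beta_u^2\sigma_\ell^2\le\alpha_ux_{t-1}^2+\beta_u\epsilon_u^2 .$$

Since $x_{-1}\le\sigma_\ell$, we get $x_t\le\epsilon_u$ and $\|\delta_t\|_{L^2}\le R\epsilon_u/\lambda$.

Next, $z_t=\|v_t-Z(\theta_t)\|_{L^2}$ satisfies $z_0\le V_0$ and $z_{t+1}\le\alpha_vz_t+(R/\lambda)(\beta_v\epsilon_u+Hr)$. Hence $z_t\le V_t$.

Finally, unrolling the direction update gives

$$d_t-\nabla_t=b_t+\beta_d\sum_{j=0}^t\alpha_d^{t-j}(e_j+\zeta_j),$$

where $b_0=-\alpha_d\nabla_0$ and $b_t=\alpha_d(b_{t-1}+\nabla_{t-1}-\nabla_t)$. The convexity inequality gives $\|b_t\|_{L^2}^2\le P_t$ by induction. By (6) and $R\ge1$, we obtain $\|d_t-\nabla_t\|_{L^2}\le G\sqrt{Q_t}$. Conditional expectation does not increase the $L^2$ norm, so the hypothesis of Theorem 2 holds. $\square$
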